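# The Bayesian Cut Integral: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Bayesian Cut of Taborsky, Vermue, Korzepa and Mørup rests on a series for the integral of a gamma density against a product of upper incomplete gamma functions. We give a short proof of this series for any number of factors and all positive real shapes and rates. After the integration variables are sorted, the series is the Taylor expansion of one exponential in the gaps between them, integrated term by term. All terms are positive, so the proof needs no remainder estimate and no property of the incomplete gamma function beyond its definition. Under the same assumptions, the argument also gives an explicit bound on the relative truncation error and the exact exponential rate at which that error decays.

**Index Terms**—Bayesian Cut, incomplete gamma function, order constraints, beta integral, negative multinomial distribution, truncation error.

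## 1 Introduction

Inequality constraints between gamma distributed parameters occur in several areas of statistics, including ranking models [1], the clustering of gene expression profiles [2] and graph partitioning [3]. In the last of these, the Bayesian Cut of Taborsky et al. [3] starts from the degree-corrected stochastic block model [4] and requires every community to be denser than the background. Marginalizing the densities leaves an integral with one incomplete gamma factor per community. The main theorem of [3], Theorem 2.1, evaluates it as a series for positive real parameters. Its proof shifts shape parameters by a recurrence and uses two auxiliary lemmas.

Related integrals have been treated by several methods. Henery [1] expressed ordering probabilities of gamma variables through negative binomial variables. Newton and Chung [2] used a Poisson process embedding to obtain a finite nested sum for integer shapes, in which cumulative sums of the rates already appear. Cook [5] considered inequalities among two or three gamma variables.

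The closest work comes from cosmology, where ordered integrals of powers and exponentials are called family trees [6]. Fan and Xianyu stated a "total-energy" series for them in [7] and derived it by Mellin–Barnes integration in [8]. For a chain, that series [8, eq. (13)] is, after a change of notation, the contribution of one permutation to the series of [3]. Giarè [9] integrates ordered variables successively after expanding the exponentials of all but the largest one. Applied to the present integral, this produces a different series, with alternating signs.

In this paper we prove the theorem of [3] in full by expanding in the gaps between consecutive variables. The formula is due to [3], and the ingredients are classical. Passing to gaps is familiar from exponential order statistics [10], and for one gap our calculation is the standard positive series for the lower incomplete gamma function [11, eq. 8.7.1]. Our contribution is the observation that a single such expansion proves the whole theorem, together with the error bound that follows from it.

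**TABLE 1:** Notation.

| Notation | Meaning | Definition |
|---|---|---|
| $C$ | Number of communities | |
| $\mu_c,\ B_c$ | Shapes and rates, $0\le c\le C$ | |
| $M,\ B$ | Total shape and total rate | $\sum_{c=0}^C\mu_c,\ \sum_{c=0}^C B_c$ |
| $S_C$ | Permutations $m$ of $\{1,\dots,C\}$ | |
| $\lvert i\rvert$ | Degree of $i\in\mathbb N_0^C$ | $i_1+\dots+i_C$ |
| $(a)_n$ | Rising factorial | $a(a+1)\cdots(a+n-1)$ |
| $\Gamma(a,y)$ | Upper incomplete gamma function | $\int_y^\infty t^{a-1}e^{-t}\,dt$ |

## 2 Method

Throughout, $C\ge1$ is an integer and $\mu_0,\dots,\mu_C,B_0,\dots,B_C$ are positive real numbers, as in [3]. Table 1 collects the notation.

In the Bayesian Cut, the index $0$ refers to the link density $\eta_0$ between communities and the index $c\ge1$ to the density $\eta_c$ within community $c$. Marginalization under the community constraint leads to

$$
I=\int_0^\infty e^{-B_0x}x^{\mu_0-1}\prod_{c=1}^C\Gamma(\mu_c,B_cx)\,dx. \tag{1}
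$$

Since $0<\Gamma(\mu_c,B_cx)\le\Gamma(\mu_c)$, we have $0<I<\infty$.

We use Tonelli's theorem, by which sums and integrals of nonnegative measurable functions may be taken in any order. We also use Euler's beta and gamma integrals: for $a,b,y>0$ and $n\in\mathbb N_0$,

$$
\int_0^y x^{a-1}\frac{(y-x)^n}{n!}\,dx=\frac{y^{a+n}}{(a)_{n+1}},
\qquad
\int_0^\infty x^{a-1}e^{-bx}\,dx=\frac{\Gamma(a)}{b^a}. \tag{2}
$$

The first follows from $n$ integrations by parts, and the second from the definition of $\Gamma$.

### 2.1 Marginalization for real shape parameters

The idea is visible with two variables. If $C=1$ and $\eta_0<\eta_1$, then

$$
e^{-B_0\eta_0-B_1\eta_1}=e^{-B\eta_1}\,e^{B_0(\eta_1-\eta_0)}. \tag{3}
$$

The larger variable now carries the total rate. The other factor has a Taylor series with positive terms, and (2) integrates each of them. The same rearrangement works for any number of variables once they are sorted.

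For $m\in S_C$, $i\in\mathbb N_0^C$ and $0\le w\le C$, define the cumulative rates and shapes

$$
s_w=B_0+\sum_{j=1}^wB_{m_j},
\qquad
a_w=\mu_0+\sum_{j=1}^w(\mu_{m_j}+i_j), \tag{4}
$$

and put

$$
T(m,i)=\frac{\Gamma(a_C)}{B^{a_C}}\prod_{w=1}^C\frac{B_{m_w}^{\mu_{m_w}}\,s_{w-1}^{\,i_w}}{(a_{w-1})_{i_w+1}}. \tag{5}
$$

This is the summand of [3, eq. (10)], where the sum over $S_C$ is written as a sum over distinct indices $m_1,\dots,m_C$.

**Theorem 2.1** ([3, Theorem 2.1]). *Let $C\ge1$ and $\mu_c,B_c>0$ for $0\le c\le C$. For every integer $K\ge1$,*

$$
I=\sum_{m\in S_C}\ \sum_{i_1=0}^{K-1}\cdots\sum_{i_C=0}^{K-1}T(m,i)+E(K), \tag{6}
$$

*where $E(K)$ is positive and decreases to $0$ as $K\to\infty$.*

*Proof.* See Appendix 6.1. □

### 2.2 Integer shape parameters

For large graphs, [3] uses a second formula, a finite sum valid for integer shapes. We include it so that both evaluations of (1) are covered. Its proof is a standard calculation, for which we claim no novelty.

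**Theorem 2.2** ([3, Theorem 2.2]). *Let $\mu_1,\dots,\mu_C$ be positive integers and let $\mu_0,B_0,\dots,B_C>0$. Then*

$$
I=\frac{\prod_{c=0}^C\Gamma(\mu_c)}{B_0^{\mu_0}}
\sum_{i_1=0}^{\mu_1-1}\cdots\sum_{i_C=0}^{\mu_C-1}
\frac{\Gamma(\mu_0+|i|)}{\Gamma(\mu_0)\,i_1!\cdots i_C!}
\Big(\frac{B_0}{B}\Big)^{\mu_0}\prod_{c=1}^C\Big(\frac{B_c}{B}\Big)^{i_c}. \tag{7}
$$

*Proof.* See Appendix 6.2. □

The summands in (7) are the negative multinomial probabilities [12], so the sum is the corresponding distribution function at $(\mu_1-1,\dots,\mu_C-1)$.

## 3 Inference

To use (6) for inference one must choose $K$. Taborsky et al. point out that their theorem does not supply a sufficient value, and they select one by a quantile rule that they test numerically. The proof of Theorem 2.1 represents every term as a positive integral, so Chernoff's exponential moment method [13] gives a guarantee. Put

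$$
p=\frac{\min_{1\le c\le C}B_c}{B}\in(0,1),\qquad q=1-p.
$$

**Theorem 3.1.** *Under the assumptions of Theorem 2.1, for every integer $K\ge1$ and every $z$ with $1\le z<1/q$,*

$$
\frac{E(K)}{I}\le z^{-K}\Big(\frac{p}{1-qz}\Big)^{M}. \tag{8}
$$

*In particular, for $0<\epsilon<1$ we have $E(K)\le\epsilon I$ whenever*

$$
K\ge\frac2p\Big(M\log2+\log\frac1\epsilon\Big). \tag{9}
$$

*Moreover, $\lim_{K\to\infty}E(K)^{1/K}=q$.*

*Proof.* See Appendix 6.3. □

The bound is relative. Under (9), truncation therefore changes $\log I$ by at most $-\log(1-\epsilon)$, however small $I$ is.

## 4 Results and Discussion

We first check the formulas in a case with a closed form, and then compare the proof with the earlier derivations.

### 4.1 A solvable example

Let $\mu_1=\dots=\mu_C=1$. Since $\Gamma(1,y)=e^{-y}$, direct integration gives $I=\Gamma(\mu_0)B^{-\mu_0}$. In (5), the rising factorials multiply to $\Gamma(a_C)/\Gamma(\mu_0)$, and the sums over $i$ are geometric:

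$$
\sum_{i\in\mathbb N_0^C}T(m,i)=\frac{\Gamma(\mu_0)}{B^{\mu_0}}\prod_{w=1}^C\frac{B_{m_w}}{B_{m_w}+\dots+B_{m_C}}.
$$

The product is the probability of the order $m$ when $1,\dots,C$ are drawn without replacement with weights $B_c$. These probabilities sum to one, in agreement with (6). If in addition $C=1$, then $E(K)=q^KI$ exactly, in agreement with Theorem 3.1.

### 4.2 Comparison with earlier derivations

The proof in [3] is built on the recurrence

$$
\Gamma(a,x)=\frac{\Gamma(a+K,x)}{(a)_K}-x^ae^{-x}\sum_{n=0}^{K-1}\frac{x^n}{(a)_{n+1}}.
$$

Shifting a shape parameter in this way leaves a remainder integral. One must show that it vanishes as the shifted density moves into the tails of the incomplete gamma factors [3, Fig. 1]. The argument is completed with two lemmas in an appendix. That appendix was not available to us, so this account follows the main text of [3].

The method of [8, Section 2.3] covers general trees and complex parameters, which we do not treat. It replaces each layer of integration by a Mellin–Barnes integral and evaluates the resulting multiple contour integral by residues. To reach Theorem 2.1 by that route, one must still split (1) into ordered integrals.

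The proof in Appendix 6.1 uses that splitting, one telescoping sum and the integrals (2). It needs no recurrence, contour integral or asymptotic estimate. The limit $E(K)\to0$ requires no separate argument, because $E(K)$ is the tail of a positive series with finite sum $I$.

## 5 Conclusion

For positive real shapes and rates, the series behind the Bayesian Cut is an exponential series integrated term by term. The permutations list the possible orders of the community densities. The indices $i_w$ are the powers of the gaps between them, the rising factorials come from beta integrals, and the gamma factor comes from the largest density. The same representation gives a sufficient truncation level and the exact exponential rate of convergence.

## 6 Appendix

### 6.1 Proof of Theorem 2.1

*Sort.* Put $\kappa=\prod_{c=1}^CB_c^{\mu_c}$. Since $\Gamma(\mu,bx)=b^\mu\int_x^\infty t^{\mu-1}e^{-bt}\,dt$,

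$$
I=\kappa\int_\Omega e^{-R}\prod_{c=0}^C\eta_c^{\mu_c-1}\,d\eta,
\qquad R=\sum_{c=0}^CB_c\eta_c, \tag{10}
$$

where $\Omega=\{\eta:0<\eta_0<\eta_c\text{ for }1\le c\le C\}$. Up to a null set, $\Omega$ is the disjoint union over $m\in S_C$ of the regions

$$
\Omega_m=\{0<\eta_0<\eta_{m_1}<\dots<\eta_{m_C}\}.
$$

On $\Omega_m$ write $x_0=\eta_0$ and $x_w=\eta_{m_w}$.

*Expand.* Sum the identities $s_wx_w-s_{w-1}x_{w-1}=B_{m_w}x_w+s_{w-1}(x_w-x_{w-1})$ over $w=1,\dots,C$. This gives

$$
Bx_C=R+L,\qquad L=\sum_{w=1}^Cs_{w-1}(x_w-x_{w-1}). \tag{11}
$$

Hence

$$
e^{-R}=e^{-Bx_C}e^{L}=\sum_{i\in\mathbb N_0^C}e^{-Bx_C}\prod_{w=1}^C\frac{s_{w-1}^{\,i_w}(x_w-x_{w-1})^{i_w}}{i_w!}. \tag{12}
$$

Every term is positive on $\Omega_m$, so we may insert (12) into (10) and integrate term by term.

*Integrate.* In the term indexed by $i$, integrate $x_0,x_1,\dots,x_{C-1}$ in this order, with $x_{w-1}$ ranging over $(0,x_w)$. The variable $x_0$ carries the power $x_0^{a_0-1}$. By (2), step $w$ is

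$$
x_w^{\mu_{m_w}-1}\int_0^{x_w}x_{w-1}^{a_{w-1}-1}\,\frac{(x_w-x_{w-1})^{i_w}}{i_w!}\,dx_{w-1}
=\frac{x_w^{a_w-1}}{(a_{w-1})_{i_w+1}},
$$

which supplies the power used in the next step. The last integral is $\int_0^\infty x_C^{a_C-1}e^{-Bx_C}\,dx_C=\Gamma(a_C)/B^{a_C}$. With the constants $\kappa$ and $\prod_ws_{w-1}^{\,i_w}$, the term contributes exactly $T(m,i)$. Therefore

$$
I=\sum_{m\in S_C}\sum_{i\in\mathbb N_0^C}T(m,i).
$$

This series has positive terms and a finite sum, and $E(K)$ is its part with $\max_wi_w\ge K$. So $E(K)$ is positive and decreases to $0$. ∎

### 6.2 Proof of Theorem 2.2

For a positive integer $\mu$, the binomial theorem gives

$$
\Gamma(\mu,y)=e^{-y}\int_0^\infty(y+t)^{\mu-1}e^{-t}\,dt=\Gamma(\mu)\,e^{-y}\sum_{n=0}^{\mu-1}\frac{y^n}{n!}.
$$

Insert this into each factor of (1) and apply the second integral in (2):

$$
I=\Big(\prod_{c=1}^C\Gamma(\mu_c)\Big)\sum_{i_1=0}^{\mu_1-1}\cdots\sum_{i_C=0}^{\mu_C-1}\frac{\Gamma(\mu_0+|i|)}{B^{\mu_0+|i|}}\prod_{c=1}^C\frac{B_c^{i_c}}{i_c!}.
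$$

Taking out the factor $\Gamma(\mu_0)/B_0^{\mu_0}$ gives (7). ∎

### 6.3 Proof of Theorem 3.1

We keep the notation of Appendix 6.1. On $\Omega_m$, (11) gives

$$
R\ge B_{m_C}x_C\ge pBx_C=p(R+L),
$$

so $L\le qR/p$. Multiply the term of (12) indexed by $i$ by $z^{|i|}$. The sum becomes

$$
e^{-Bx_C+zL}=e^{-R+(z-1)L}\le e^{-\lambda R},\qquad\lambda=\frac{1-qz}{p}>0.
$$

Every term of $E(K)$ has $|i|\ge K$, and $z\ge1$. Hence

$$
z^KE(K)\le\sum_{m,i}z^{|i|}T(m,i)\le\kappa\int_\Omega e^{-\lambda R}\prod_{c=0}^C\eta_c^{\mu_c-1}\,d\eta=\lambda^{-M}I.
$$

The last equality follows from (10) by the substitution $\eta\mapsto\eta/\lambda$, which preserves $\Omega$. This proves (8).

For $z=q^{-1/2}$, the right side of (8) is $q^{K/2}(1+\sqrt q)^M\le e^{-pK/2}\,2^M$. Under (9) this is at most $\epsilon$.

Taking $K$th roots in (8), letting $K\to\infty$ and then letting $z\uparrow1/q$ gives $\limsup_K E(K)^{1/K}\le q$. For the reverse inequality, choose $m$ with $B_{m_C}=pB$ and put $t_K=T(m,(0,\dots,0,K))$, so that $t_K\le E(K)$. For this term, $s_{C-1}=qB$, $a_{C-1}=M-\mu_{m_C}$ and $a_C=M+K$. By (5),

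$$
\frac{t_{K+1}}{t_K}=q\,\frac{M+K}{M-\mu_{m_C}+K+1}\longrightarrow q.
$$

Thus $t_K^{1/K}\to q$, and $\liminf_K E(K)^{1/K}\ge q$. ∎
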